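\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\loo}{\mathrm{loo}_{1/2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\pv}{pv}
\DeclareMathOperator*{\avg}{avg}

\title{On Leave-One-Out Information and the Rigidity of\\ Planar Perturbed Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We use leave-one-out information to decide when a randomly perturbed square lattice is number rigid. Suppose the perturbation $Y$ has a density comparable to a radially nonincreasing function and a finite moment of some positive order. We prove that the process is rigid exactly when the random walk with steps $Y-Y'$ is recurrent, and that otherwise it is insertion and deletion tolerant. For these densities this settles the critical planar case left open by Holroyd--Soo and Peres--Sly. The method also reveals a phase transition for planar Gaussian perturbations, which are rigid at every variance $\sigma^2$. If one of $n$ sites is removed, finding it takes $O(1)$ guesses on average for small $\sigma$, and $n^{1-O(1/\sigma^2)}$ guesses for large $\sigma$.
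\end{abstract}

\section{Introduction}

A perturbed lattice is obtained by moving each lattice site by an independent random vector and erasing the labels. It can behave in two opposite ways. It may be \emph{rigid}, so that the points outside a ball determine how many lie inside. Or it may be \emph{tolerant}, so that adding or deleting a point gives a law absolutely continuous with respect to the original. Holroyd and Soo \cite[Question 1]{HS} asked whether tolerance can occur, and whether heavy tails are enough to cause it.

In the plane, a finite variance rules out tolerance \cite{HS}, while a density of order at least $|x|^{-s}$ with $s<4$ guarantees it \cite{PS}. Between these lie the critical tail $|x|^{-4}$, its slowly varying corrections, and all tails that oscillate around it. A spectral test says when \emph{linear} statistics determine the number of points \cite{LR}. That test does not decide rigidity, since in dimension three there are rigid perturbed lattices that fail it \cite{PS,LR}. We ask for a planar criterion that is (a) necessary and sufficient, and (b) computable from the tail of the perturbation.

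\paragraph{Contributions.} We start from the experiment that Rammal et al.\ \cite{RAGDS} use to study generalization: delete one sample chosen at random, and measure how much the output reveals about its index. For us the samples are lattice sites and the output is the unlabeled point set. This information stays bounded exactly when a deletion cannot be detected with certainty (Lemma \ref{lem:loo}). The reformulation helps because it replaces a question about infinitely many points by a comparison of two deletions, which can be made inside a bounded region.

We bound that comparison by a problem of estimating phase differences (Section \ref{sec:compute}), and solve the estimation problem by renormalization. This gives the criterion (Theorem \ref{thm:main}). It also shows that leave-one-out information separates two phases of the Gaussian lattice that rigidity does not distinguish (Theorem \ref{thm:gauss}).

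\section{Preliminaries}

Logarithms are natural, $\avg$ is a uniform average, and $c,C$ are positive absolute constants. We write $|f|_p$ for $\ell^p$ norms and $\|X\|_p$ for $L^p$ norms of random variables. The affinity of two measures is $\aff(P,Q)=\int\sqrt{dP\,dQ}$. It vanishes exactly when $P\perp Q$. It is increasing in each argument and jointly concave, and it cannot decrease when the same Markov kernel is applied to both measures.

\subsection{Problem Formulation}
Let $(Y_u)_{u\in\Z^2}$ and $Y'$ be independent copies of a vector $Y\in\mathbb{R}^2$ with density $g$. Let $P$ be the law of $\Pi=\{u+Y_u:u\in\Z^2\}$, and let $P_u$ be the law when site $u$ is omitted. The process is \emph{rigid} if, for every ball, the number of points inside is almost surely a function of the points outside. It is \emph{deletion tolerant} if removing any one point, possibly chosen as a function of $\Pi$, gives a law $\ll P$. It is \emph{insertion tolerant} if the same holds after adding an independent uniform point in any set of finite positive area.

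\subsection{Known Criteria}
\begin{theorem}[Proposition 11 of \cite{HS}; Theorem 3.1 of \cite{PS}]
If $\E|Y|^2<\infty$, then $\Pi$ is neither insertion nor deletion tolerant. If $\inf_x g(x)/\min(1,|x|^{-s})>0$ for some $s<4$, then it is both.
\end{theorem}
We will use one further result.
\begin{theorem}[Propositions 1.2 and 1.5 of \cite{PS}]\label{thm:PS}
Suppose that $g$ is everywhere positive and that $P_0$ and $P$ are not mutually singular. Then $\Pi$ is insertion tolerant, deletion tolerant, and not rigid.
\end{theorem}

\section{Leave-One-Out Information}

Let $\Lambda\subset\Z^2$ have $n$ elements, let $U$ be uniform on $\Lambda$, and let $W\sim P_U$. The quantity studied in \cite{RAGDS} is $I(W;U)$, which is bounded there by a logarithmic average of pairwise comparisons. We use Sibson's information of order $1/2$ \cite{Sib}, for which such a formula is exact:
\begin{equation}
\loo(\Lambda)=-\ln\avg_{u,v\in\Lambda}\aff(P_u,P_v).
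\end{equation}
By Arikan's inequality \cite{Ari}, the least expected number of guesses needed to find $U$ from $W$ lies between $ne^{-\loo(\Lambda)}/(1+\ln n)$ and $ne^{-\loo(\Lambda)}$.

\begin{lemma}\label{lem:loo}
We have $\loo(\Lambda)\le-2\ln\aff(P_0,P)$. If $P_0\perp P$, then $\loo(\Lambda)\to\infty$ as $|\Lambda|\to\infty$.
\end{lemma}

\subsection{A Criterion For Rigidity}
\begin{theorem}\label{thm:main}
Suppose that $g(x)$ is within constant factors of a nonincreasing function of $|x|$, and that $\E|Y|^\varepsilon<\infty$ for some $\varepsilon>0$. Put
\[
V(r)=\E\min(|Y|^2,r^2),\qquad J=\int_1^\infty\frac{dr}{rV(r)}.
\]
(i) If $J=\infty$, then $\Pi$ is rigid and $P_0\perp P$.\\
(ii) If $J<\infty$, then $\loo$ is bounded, and $\Pi$ is insertion tolerant, deletion tolerant, and not rigid.
\end{theorem}

Part (i) is the known linear criterion. The new content is its converse (ii). For these densities $1-|\E e^{ik\cdot Y}|^2\asymp|k|^2V(1/|k|)$ near $k=0$. By the Chung--Fuchs criterion, $J=\infty$ therefore says that the walk with steps $Y-Y'$ is recurrent. Evaluating $V$ gives the following examples.

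\begin{corollary}
Let $g$ be continuous and positive. If $g(x)\asymp|x|^{-4}(\ln|x|)^s$ at infinity, then $\Pi$ is rigid exactly when $s\le0$. If $g(x)\asymp|x|^{-4}(\ln\ln|x|)^s$, then $\Pi$ is rigid exactly when $s\le1$.
\end{corollary}

\subsection{A Transition Inside The Rigid Phase}
\begin{theorem}\label{thm:gauss}
There are constants $0<\sigma_0<\sigma_1$ such that, for $Y\sim\mathcal{N}(0,\sigma^2I_2)$ and $u\ne v$,
\[
\aff(P_u,P_v)\le2e^{-|u-v|/2}\quad(\sigma\le\sigma_0),\qquad
\aff(P_u,P_v)\ge c\,|u-v|^{-C/\sigma^2}\quad(\sigma\ge\sigma_1).
\]
Hence, for a square $\Lambda$ of $n$ sites, $\loo(\Lambda)\ge\ln n-C$ when $\sigma\le\sigma_0$, and $\loo(\Lambda)\le C\sigma^{-2}\ln n+C$ when $\sigma\ge\sigma_1$.
\end{theorem}
In both regimes the information diverges, by Theorem \ref{thm:main}(i) and Lemma \ref{lem:loo}. Adding noise to every point can only increase affinities. So there is a critical value of $\sigma$ in $(0,\infty)$ below which $\sum_v\aff(P_0,P_v)$ is finite and above which it is infinite.

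\section{Computing The Bounds}\label{sec:compute}

\subsection{From Counts To Phases}
A \emph{wire} $w$ is an ordered pair of vertices $(w^0,w^1)$. Given finitely many wires, put a particle at one endpoint of each, chosen by an independent fair bit. Let $N$ be the vector of particle counts.

Consider also a second experiment, in which each wire carries an independent angle $\omega_w$ with density $(1+\cos\omega)/2\pi$. For a function $\theta$ on vertices, write $(d\theta)_w=\theta(w^1)-\theta(w^0)$. An \emph{$(x,x')$-estimator} is a complex function $G$ of the angles with
\begin{equation}\label{eq:cov}
|G|\le1,\qquad G(\omega+d\theta)=e^{i(\theta(x')-\theta(x))}G(\omega)\quad\text{for all }\theta.
\end{equation}
Thus $|\E G|$ measures how well a phase difference is recovered from noisy differences along the wires.

\begin{lemma}\label{lem:dual}
For every $(x,x')$-estimator $G$, the laws of $N+1_x$ and $N+1_{x'}$ have affinity at least $|\E G|$.
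\end{lemma}

\subsection{Wires In A Perturbed Lattice}
Fix integers $r\ge1$ and $b\ge3$, and a nonincreasing $g_0\ge0$ with $2g_0(|x|)\le g(x)$. Put $r_j=rb^j$. The \emph{level-$j$ cells} are the squares $r_j(z+[0,1)^2)$, $z\in\Z^2$. They form a copy of $\Z^2$, whose edges $e=(A,A')$ we orient to the right or upward. The \emph{source} of $e$ is the cell four steps to the left of $A$. Define
\[
\alpha_j=g_0(7r_j)r_j^2,\qquad a_j=\alpha_jr_j^2,\qquad K_j=a_0+\dots+a_j.
\]
Fix a set of \emph{reserved} sites, at most two in each level-$0$ cell. Every other site independently becomes a wire on at most one edge. It chooses each of the two level-$j$ edges whose source contains it with probability $\alpha_j$. A wire on $(A,A')$ has as endpoints independent uniform level-$0$ cells in $A$ and in $A'$. Its point is uniform in the endpoint selected by a fair bit.

These displacements lie in the disjoint annuli $3r_j\le|x|\le7r_j$, and their total density is at most $g_0(|x|)$. We give the remaining density to the sites that are not wires, and density $g$ to the reserved sites. The resulting process has law $P$. Note that $2\sum_j\alpha_j\le1/2$, and that
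\begin{equation}\label{eq:K}
K_j\le r_j^2,\qquad K_{j+1}\le b^5K_j.
\end{equation}
Estimators may now use the wires coming from any bounded set of sites, including their endpoints. They may also use independent auxiliary randomness.

\begin{lemma}\label{lem:wires}
If $u,v$ are reserved sites in the level-$0$ cells $x,x'$, then $\aff(P_u,P_v)\ge\alpha_0|\E G|$ for every $(x,x')$-estimator $G$.
\end{lemma}

\subsection{Bounds For Phase Estimation}
\begin{theorem}\label{thm:lro}
There are absolute constants $b$ and $\Delta_0>0$ with the following property. If $\sum_j1/K_j\le\Delta_0$, then every cell $A$ of every level admits estimators $G_{x,x'}$ with $\avg_{x,x'\subset A}|\E G_{x,x'}|\ge1/2$.
\end{theorem}

\begin{theorem}\label{thm:kt}
If $a_0$ exceeds an absolute constant, then for all level-$0$ cells $x,x'$ there is an estimator with $|\E G|\ge(2+|x-x'|)^{-C/a_0}$. Here distance is measured in cells.
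\end{theorem}

In Theorem \ref{thm:lro} the error at level $j$ will have variance $O(1/K_j)$. For critical tails, $K_j$ is accumulated over many levels, so we cannot afford to lose a constant factor at each one. Both proofs therefore propagate the linear part of the error exactly, and correct errors of $2\pi$ separately.

\section{Related Work}

Leave-one-out information was introduced in \cite{RAGDS} and, concurrently, in \cite{HMRD}. We take from \cite{RAGDS} the experiment and its analysis through pairs of deletions. Giving a sample two candidate values and a fair bit comes from \cite{SZ}.

The closest work on our problem is \cite{HS,PS}. Peres and Sly prove tolerance by coupling one scale at a time, or by shifting points along random paths in dimension at least three. The variance argument for Theorem \ref{thm:main}(i) is standard \cite{HS,GP,LR}. The small-$\sigma$ bound in Theorem \ref{thm:gauss} is the usual alternating-path estimate for planted matchings \cite{DWXY}. Recent rigidity results for other perturbed lattices appear in \cite{DL}.

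Lemma \ref{lem:dual} is an elementary form of number--phase duality, related to Uhlmann's formula for fidelity \cite{Uhl}. Affinities under the displacement of a charge serve as an order parameter in \cite{Les}. Phase estimation on grids is studied in \cite{AMMSS}, which gives a multiscale estimator in dimension at least three, and in \cite{GS}. Our two main theorems parallel the transience criterion for reflection positive magnets \cite{FILS} and the Kosterlitz--Thouless transition \cite{FS}. We borrow block averaging of gauge fields from \cite{Bal}, correction of isolated faults from \cite{Gac}, and an expansion for dependent sums from \cite{Hei}.

We do not classify irregular densities, or densities with no finite moment of positive order. Our upper bounds concern information of order $1/2$, and we do not claim them for Shannon information.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:loo}}
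Let $p_u,p$ be densities of $P_u,P$ with respect to a common measure. By Cauchy--Schwarz and translation invariance,
\[
e^{-\loo(\Lambda)}=\int\Big(\avg_u\sqrt{p_u}\Big)^2\ge\Big(\int\avg_u\sqrt{p_up}\Big)^2=\aff(P_0,P)^2.
\]
On a bounded window $D$, the law $P_v|_D$ tends to $P|_D$ in total variation as $|v|\to\infty$. Hence $\limsup_v\aff(P_0,P_v)\le\aff(P_0|_D,P|_D)$. By martingale convergence, the right side tends to $\aff(P_0,P)$ as $D$ grows. If $P_0\perp P$, it follows that $\aff(P_u,P_v)\to0$ as $|u-v|\to\infty$. Only a fraction $O(R^2/|\Lambda|)$ of the pairs in $\Lambda$ are within distance $R$, which proves the second claim. \qed

\subsection{Proofs of Lemmas \ref{lem:dual} and \ref{lem:wires}}
Suppose there are $k$ wires, and let $N(S)$ be the counts produced by $S\in\{0,1\}^k$. Define
\[
\psi_m(\omega)=2^{-k/2}\sum_{S:N(S)=m}e^{iS\cdot\omega}.
\]
For the uniform measure on angles, $\int|\psi_m|^2=\Pr(N=m)$. The density of $\omega$ is $|\sum_m\psi_m|^2=\prod_w(1+\cos\omega_w)$. Also $\psi_m(\omega+d\theta)=e^{i\ip{m-N(0)}{\theta}}\psi_m(\omega)$. By \eqref{eq:cov} and invariance of the uniform measure, $\int G\psi_m\overline{\psi_{m'}}$ vanishes unless $m'=m+1_{x'}-1_x$. Cauchy--Schwarz now gives Lemma \ref{lem:dual}:
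\[
|\E G|\le\sum_m\sqrt{\Pr(N=m)\Pr(N=m+1_{x'}-1_x)}.
\]

For Lemma \ref{lem:wires} we may assume $u\ne v$. Let $Q_x$ be the law obtained by omitting both sites and adding a uniform point in $x$. Since $g\ge g_0(7r)$ on the ball of radius $7r$, we have $P_v\ge\alpha_0Q_x$ and $P_u\ge\alpha_0Q_{x'}$. So $\aff(P_u,P_v)\ge\alpha_0\aff(Q_x,Q_{x'})$.

Condition on the wires used by $G$, their endpoints, the points of all other sites, and the auxiliary randomness. Then $Q_x$ and $Q_{x'}$ arise from $N+1_x$ and $N+1_{x'}$ through the same kernel, which places particles uniformly in their cells and adds the fixed points. Apply Lemma \ref{lem:dual}, and remove the conditioning by concavity. \qed

\subsection{One Renormalization Step}\label{sec:step}
This subsection is shared by the proofs of Theorems \ref{thm:lro} and \ref{thm:kt}. Lattice distances in these proofs are $\ell^\infty$ distances, and $b$ is large.

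\paragraph{Conventions.} The representative of an angle in $[-\pi,\pi]$ is denoted $\pv$, with ties broken by independent auxiliary signs. The curl of an edge field is its sum around a plaquette (a unit square). Each vertex of a coarse lattice is identified with its lower left level-$0$ cell. Under $\omega\mapsto\omega+d\theta$, a quantity is \emph{invariant} if it does not change, and an edge field is \emph{covariant} if it changes by $d\theta$.

A field is \emph{odd} if it changes sign when all angles and auxiliary signs are negated. Real odd fields have mean zero. A field is \emph{local} if each value is determined by the sites and auxiliary variables within $20$ cells of its own lattice. Every coarse field below is computed from the wires on nearby coarse edges and from local fields within distance $5b$ on the finer lattice. It is therefore local. Values at mutual distances above $50$ are independent, so a local field splits into $C$ families of independent variables. Writing $\|\eta\|_p$ for the largest $L^p$ norm of a value of $\eta$, we get
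\begin{equation}\label{eq:odd}
\|\ip f\eta\|_2\le C|f|_2\|\eta\|_2\qquad\text{for real, odd, local }\eta.
\end{equation}

\paragraph{The initial field.} On a level-$0$ edge $e$, let $\omega_0(e)=\arg\sum_{w\text{ on }e}e^{i\omega_w}$. If the sum vanishes, use an extra uniform angle on $e$ that transforms like the others. Averaging an estimator over these extra angles preserves \eqref{eq:cov} and its mean, so they are allowed.

Put $\xi_0=\pv\omega_0$. The sum has independent bounded terms, one for each site. Its mean is real and at least $(a_0-2)/2$, and its variance is at most $a_0$. For large $a_0$, Bernstein's inequality for its real and imaginary parts gives $\Pr(|\xi_0(e)|>t)\le3e^{-ca_0t^2}$. Values on parallel edges are independent and symmetric. By Cauchy--Schwarz over the two directions,
\begin{equation}\label{eq:base}
\E e^{\ip f{\xi_0}}\le e^{\tau^2|f|_2^2},\qquad\tau^2=C/a_0.
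\end{equation}

\paragraph{Correcting the curl.} Let $s=b^{0.9}$. Let $h(p)$ equal $1$ for $|p|\le b^{0.8}$, equal $0$ for $|p|\ge s$, and be linear in $\ln|p|$ in between. Then
\begin{equation}\label{eq:h}
|\nabla h|_\infty\le\frac{Cb^{-0.8}}{\ln b},\qquad|\nabla h|_2^2\le\frac C{\ln b},\qquad|\nabla h|_1\le Cb.
\end{equation}
Write $h_p$ for its translate to the plaquette $p$. Summation by parts writes $\ip{h_p}{\curl\xi}$ as the pairing of $\xi$ with a rotated copy of $\nabla h$.

Given a real plaquette field $F$, put $S(p)=\ip{h_p}F/2\pi$. If $p$ is the lexicographically first maximizer of $|S|$ within distance $2s$ of $p$, let $\hat q(p)$ be the integer nearest to $S(p)$, with ties rounded toward zero. Otherwise let $\hat q(p)=0$. The corrected field is $\hat F=F-2\pi\hat q$.

Suppose $F=\curl\xi+2\pi q$, where $q$ is integer valued and $|q|_\infty\le2b^{0.05}$. Call a rectangle $R$ \emph{clean} if, within distance $b$ of $R$, the support of $q$ has diameter at most $60$ and $|\ip{h_p}{\curl\xi}|\le1/2$ for all $p$.

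\begin{lemma}\label{lem:clean}
There is an integer edge field $\kappa$, determined by $(\xi,F)$ within distance $b$ and changing sign with them, with the following properties. On every clean rectangle $R$,
\[
\hat F=\curl\tilde\xi,\quad\text{where }\tilde\xi=\xi+2\pi\kappa,\qquad\text{and}\qquad\sum_{e\subset R}|\kappa(e)|\le Cb^{0.9}|q|_\infty.
\]
If in addition $q=0$ within distance $b$ of $R$, then $\kappa=0$ on $R$.
\end{lemma}
\begin{proof}
Join two plaquettes in the support of $q-\hat q$ if they are within distance $2s$. Call a component an \emph{island} if its diameter is at most $2s$ and its total charge is zero. Move the charges of each island to its first plaquette along dual paths that go horizontally and then vertically. This gives an integer edge field in the bounding box of the island whose curl is the charge of the island. Let $\kappa$ be the sum of these fields.

Let $R$ be clean. If $q=0$ within $b/4$ of $R$, then $\hat q=0$ within $b/8$ of $R$. So $\kappa=0$ on $R$, and the claims hold.

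Otherwise choose $p_0$ in the support of $q$ within $b/4$ of $R$. Let $Q$ be the total charge of $q$ within $b$ of $R$. For $p$ within $b/2$ of $R$, \eqref{eq:h} gives
\[
|S(p)-Qh_p(p_0)|\le\frac1{4\pi}+Cb^{0.05-0.8}\le\frac14.
\]
If $Q=0$, then $\hat q=0$ in this region. If $Q\ne0$, the first maximizer $p_1$ of $|S|$ in the region lies within $s$ of $p_0$, and $S(p_1)$ rounds to $Q$. Every other plaquette in the region either is within $2s$ of $p_1$ or has $|S|\le1/4$. Hence $\hat q=Q1_{p_1}$ there. In both cases $q-\hat q$ is zero or forms a single island in the region, with $\ell^1$ norm at most $C|q|_\infty$. The claims follow.
\end{proof}

\paragraph{Block averaging.} Group the vertices into $b\times b$ blocks, and write $o(A)$ for the lower left vertex of a block $A$. For $z\in A$, let $f_z$ be the average, over $z'\in A$, of the unit flows along the two L-shaped paths from $z$ to $z'$. Then
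\begin{equation}\label{eq:f}
\avg_{z\in A}f_z=0,\qquad\avg_{z\in A}|f_z(e)|\le1/b.
\end{equation}
For a coarse edge $e=(A,A')$, let $\beta_e$ be the average of the straight paths from $z\in A$ to its translate in $A'$. Put $\B\xi(e)=\ip{\beta_e}\xi$. We have $|\beta_e|_1=b$, and $\sum_e\beta_e=1/b$ on every fine edge. By the Schur test, $\B$ has $\ell^2$ operator norm at most one. Moreover, $\B\,d\chi$ is the gradient of the block average of $\chi$.

Suppose an angle field $\omega$ and a real field $F$ satisfy $F\equiv\curl\omega\pmod{2\pi}$. A flow $f$ in a rectangle with integer divergence can be written as $f=f^0+\curl^{T}\!\phi$, with $f^0$ integer valued and both terms in that rectangle. Define the angle
\[
H_F(f)=\ip{f^0}\omega+\ip\phi F.
\]
Changing $f^0$ changes $\phi$ by an integer field, so $H_F$ is well defined and additive. Suppose $\omega$ is covariant, $F$ is invariant, and $f$ is a unit flow from $z$ to $z'$. Then $H_F(f)$ changes by $\theta(z')-\theta(z)$.

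The renormalization step is
\begin{equation}\label{eq:step}
D(z)=H_{\hat F}(f_z-f_{o(A)}),\qquad\omega'(e)=H_{\hat F}(f_{o(A)}+\beta_e-f_{o(A')}).
\end{equation}
Suppose $\omega\equiv\xi+d\Phi$, and put $\Psi(A)=\Phi(o(A))-\ip{f_{o(A)}}{\tilde\xi}$. On clean rectangles, Lemma \ref{lem:clean} gives
\begin{equation}\label{eq:linear}
D(z)\equiv\ip{f_z}{\tilde\xi}+\Psi(A)-\Phi(z),\qquad\omega'\equiv\B\tilde\xi+d\Psi.
\end{equation}
The fields $\xi,\Phi,\Psi,\kappa$ appear only in the analysis, so they need not be covariant.

\subsection{Proof of Theorem \ref{thm:lro}}
We must find estimators with average correlation at least $1/2$ when $\Delta=\sum_j1/K_j$ is small. Put $\nu=2000$. We choose an absolute constant $L$, then $b$ large, then $\gamma>0$ small, and finally $\Delta_0$ small. Constants $C_b$ may depend on $L$ and $b$. Constants $C_*$ may also depend on $\gamma$. All $K_j\ge1/\Delta_0$ are then as large as we wish.

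\paragraph{The estimator.} We construct covariant fields $\omega_j$ and angles $T_j(x)$. The angle $T_j(x)$ changes by $\theta(z)-\theta(x)$, where $z$ is the level-$j$ cell containing $x$. Start with $\omega_0$ and $T_0=0$. Apply \eqref{eq:step} to $\omega_j$ with $F=\pv\curl\omega_j$, and set
\[
T_{j+1}(x)=T_j(x)+D(z),\qquad
\omega_{j+1}(e)=\omega'(e)+\frac2{K_{j+1}}\sum_{w\text{ on }e}\sin\psi_w,
\]
where $\psi_w=\omega_w-T_{j+1}(w^0)+T_{j+1}(w^1)-\omega'(e)$ is invariant.

Define $m_j\in[0,1]$, $\Phi_j$, and the errors by
\[
m_j(z)e^{i\Phi_j(z)}=\avg_{x\subset z}e^{iT_j(x)},\qquad\xi_j=\pv(\omega_j-d\Phi_j),\qquad\xi'=\pv(\omega'-d\Phi_{j+1}),
\]
with $\Phi_j=0$ if $m_j=0$. In a level-$n$ cell, $G_{x,x'}=e^{i(T_n(x)-T_n(x'))}$ is an $(x,x')$-estimator, and its average over $x,x'$ is $m_n^2$. It suffices to prove $\E m_n\ge3/4$.

We show by induction that
\begin{equation}\label{eq:ind}
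\|\xi_j\|_2\le LK_j^{-1/2},\qquad\|\xi_j\|_\nu\le K_j^{-1/200}.
\end{equation}
The case $j=0$ follows from \eqref{eq:base}. Assume \eqref{eq:ind} up to level $j$. For a block $A$, let $X_j(A)$ be the maximum of $|\xi_j|$ within distance $3b$ of $A$.

\paragraph{Step 1: the factors $m$.} If $X_j(A)\le\gamma$, then $A$ is clean and $\kappa=0$ on it. By \eqref{eq:linear}, $m_{j+1}(A)\ge\avg_zm_j(z)\cos\ip{f_z}{\xi_j}$. If $X_j(A)>\gamma$, we use $1\le X_j(A)^2/\gamma^2$. In both cases,
\[
1-m_{j+1}(A)\le\avg_{z\in A}(1-m_j(z))+C_*X_j(A)^2.
\]
Iterating gives $1-m_n\le C_*\sum_{i<n}\avg X_i^2$ for $n\le j+1$. The $i$th average has $b^{2(n-i-1)}$ terms. The right side has mean at most $C_*\Delta$. By the Marcinkiewicz--Zygmund inequality, \eqref{eq:K} and \eqref{eq:ind}, its centered $L^\nu$ norm is at most
\[
C_*\sum_{i<n}b^{-(n-i)}K_i^{-1/200}\le C_*K_n^{-1/200}.
\]
Therefore
\begin{equation}\label{eq:m}
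\E(1-m_n)\le C_*\Delta,\qquad\Pr(1-m_n>\gamma)\le C_*K_n^{-10}.
\end{equation}
Call a level-$j$ vertex \emph{bad} if $1-m_j>\gamma$ there, or if $|\xi_j|>\gamma$ on an incident edge. A vertex is bad with probability at most $C_*K_j^{-10}$.

\paragraph{Step 2: the new wires.} Let $\mathcal{F}_j$ be generated by the auxiliary variables and all data of the wires of level at most $j$. Fix a coarse edge $e=(A,A')$. Let $\bar a$ be the conditional mean number of wires on $e$. It is a fixed multiple of the number of unused, unreserved sites in the source. Each unreserved site is unused with probability at least $1/2$, so $\bar a\le2a_{j+1}$. Reserved sites form a fraction at most $2/r^2\le2\Delta$. By Hoeffding's inequality and \eqref{eq:K}, $|\bar a-a_{j+1}|\le\gamma a_{j+1}$ except with probability $C_*K_{j+1}^{-10}$.

Write $\mu=m_{j+1}(A)m_{j+1}(A')$. Endpoints are uniform and $\E e^{i\omega_w}=1/2$, so the conditional mean of $e^{i\psi_w}$ is $\frac12\mu e^{-i\xi'}$. Hence $\xi_{j+1}=\pv\xi''$, where
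\begin{equation}\label{eq:update}
\xi''=\xi'-\frac{\bar a}{K_{j+1}}\mu\sin\xi'+\zeta_{j+1},\qquad\E[\zeta_{j+1}\mid\mathcal{F}_j]=0.
\end{equation}
Parallel edges have different sources, so their values of $\zeta_{j+1}$ are conditionally independent. Directly, and by Rosenthal's inequality,
\begin{equation}\label{eq:zeta}
\|\zeta_{j+1}\|_2^2\le8a_{j+1}/K_{j+1}^2,\qquad\|\zeta_{j+1}\|_\nu\le CK_{j+1}^{-1/2}.
\end{equation}

\paragraph{Step 3: the high moment.} Except with probability $C_*K_j^{-20}$, no two bad vertices within $4b$ of $A$ are more than $50$ apart. Assume this. The charge $q=(F-\curl\xi_j)/2\pi$ satisfies $|q|\le2$, and it vanishes on a plaquette unless one of its edges has $|\xi_j|\ge\pi/4$. By \eqref{eq:h}, $|\ip{h_p}{\curl\xi_j}|\le Cb\gamma+Cb^{-0.8}$ nearby. So $R=A\cup A'$ is clean.

Each of the two blocks has $\avg m_j\ge1/2$. For any complex $y$ and real $t\ge1/2$, we have $|\arg y|\le2\pi|y-t|$, with any value of the argument allowed at $y=0$. Applying this to $y=\avg_zm_j(z)e^{i\ip{f_z}{\tilde\xi_j}}$ gives $|\pv(\Phi_{j+1}-\Psi)|\le2\pi\avg_z|\ip{f_z}{\tilde\xi_j}|$. By \eqref{eq:f}, \eqref{eq:linear} and Lemma \ref{lem:clean},
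\[
|\xi'(e)|\le\frac Cb\sum_{e'\subset R}|\tilde\xi_j(e')|\le\frac Cb\sum_{e'\subset R}|\xi_j(e')|+Cb^{-0.1}X_j(A).
\]
The last term uses that $\kappa\ne0$ on $R$ forces $X_j(A)\ge\pi/4$.

Rosenthal's inequality bounds the $L^\nu$ norm of the last sum by $C(b^2\|\xi_j\|_2+b^{2/\nu}\|\xi_j\|_\nu)$. Also $\|X_j\|_\nu\le Cb^{2/\nu}\|\xi_j\|_\nu$. Including the exceptional event,
\[
\|\xi'\|_\nu\le C_bK_j^{-1/2}+Cb^{-0.099}K_j^{-1/200}+C_*K_j^{-1/100}\le\tfrac14K_{j+1}^{-1/200}.
\]
The final inequality holds because $(K_{j+1}/K_j)^{1/200}\le b^{0.025}$. Since $|\xi''|\le3|\xi'|+|\zeta_{j+1}|$, we obtain $\|\xi_{j+1}\|_\nu\le\|\xi''\|_\nu\le K_{j+1}^{-1/200}$.

\paragraph{Step 4: the variance.} If $A$ contains no bad vertex, let $\chi_{j+1}(A)=\arg\avg_zm_j(z)e^{i\ip{f_z}{\xi_j}}$. Otherwise let it be zero. The term linear in $\xi_j$ cancels when $m_j=1$, because $\avg_zf_z=0$. Hence $|\chi_{j+1}|\le C_b\gamma X_j$. Define an odd local field $\eta_{j+1}$ by
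\begin{equation}\label{eq:rec}
K_{j+1}\xi_{j+1}=K_j(\B\xi_j-d\chi_{j+1})+K_{j+1}\zeta_{j+1}+\eta_{j+1}.
\end{equation}
Consider the event that no vertex within $4b$ of $A$ is bad, $\mu\ge1-2\gamma$, $|\bar a-a_{j+1}|\le\gamma a_{j+1}$, and $|\xi''|<\pi$. It fails with probability at most $C_*K_{j+1}^{-10}$. On this event $\xi'=\B\xi_j-d\chi_{j+1}$ as real numbers, and $|\xi'|\le C_bX_j\le C_b\gamma$. By \eqref{eq:update},
\[
|\eta_{j+1}|=|a_{j+1}\xi'-\bar a\mu\sin\xi'|\le C_b\gamma a_{j+1}X_j.
\]
Off this event, $|\eta_{j+1}|\le K_{j+1}(C_b+|\zeta_{j+1}|)$. By H\"older's inequality,
\[
\|\eta_{j+1}\|_2\le C_b\gamma a_{j+1}K_{j+1}^{-1/2}+C_*K_{j+1}^{-1},\qquad\|\chi_{j+1}\|_2\le C_b\gamma K_{j+1}^{-1/2}.
\]

Now put $n=j+1$ and unroll \eqref{eq:rec}:
\[
K_n\xi_n=K_0\B^n\xi_0+\sum_{i=1}^n\B^{n-i}\big(K_i\zeta_i+\eta_i-K_{i-1}d\chi_i\big).
\]
Each row of $\B^k$ has $\ell^2$ norm at most one and involves only parallel edges. The terms in $\zeta$ are orthogonal, so by \eqref{eq:zeta} they contribute at most $\sqrt{8K_n}$. We use \eqref{eq:odd} for the other terms. Since $\B^kd\chi$ is a difference of two averages over $b^{2k}$ vertices, $\|\B^kd\chi\|_2\le Cb^{-k}\|\chi\|_2$. Finally, $\sum_{i\le n}a_iK_i^{-1/2}\le2\sqrt{K_n}$. Together these give
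\[
K_n\|\xi_n\|_2\le(C_1+C_b\gamma+C_*\Delta)\sqrt{K_n},
\]
where $C_1$ does not depend on $L$, $b$ or $\gamma$. Taking $L\ge C_1+1$ closes the induction. Then \eqref{eq:m} gives $\E m_n\ge3/4$ for all $n$. \qed

\subsection{Proof of Theorem \ref{thm:kt}}
We must find an estimator whose correlation is at least $(2+|x-x'|)^{-C\tau^2}$ when $\tau$ in \eqref{eq:base} is small. We use only level-$0$ wires, and the block sizes now grow. Choose powers of two $b_0\in[\tau^{-2},2\tau^{-2})$ and $b_{k+1}\in[b_k^{3/2},2b_k^{3/2})$. Put $M_k=b_k^{0.05}$.

\paragraph{Step 1: the coarse fields.} On the $k$th lattice we construct a covariant field $\omega_k\equiv\xi_k+d\Phi_k$ and an invariant real field $F_k=\curl\xi_k+2\pi q_k$, with $q_k$ integer valued. All these fields are odd and local, and they satisfy:
\begin{enumerate}
\item[(a)] $|\xi_k|\le M_k$ and $|F_k|\le4M_k$, so $|q_k|\le2M_k$;
\item[(b)] $\Pr(q_k(p)\ne0)\le b_k^{-20}$;
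\item[(c)] $\E e^{\ip f{\xi_k}}\le e^{\tau_k^2|f|_2^2}$ whenever $|f|_\infty\le b_k^{-3/4}$, where $\tau_k^2\le6\tau^2$.
\end{enumerate}
For $k=0$, take $F_0=\pv\curl\omega_0$, $\Phi_0=0$ and $\tau_0=\tau$, and use \eqref{eq:base}.

Given stage $k$, apply Section \ref{sec:step} with $b=b_k$. Set $\omega_{k+1}=\omega'$ and $\Phi_{k+1}=\Psi$. The flows $\beta_e$ around a coarse plaquette sum to $\curl^T\!\phi$ for a finitely supported $\phi$. By additivity of $H$, the number $F'=\ip\phi{\hat F_k}$ is congruent to $\curl\omega_{k+1}$. Let $F_{k+1}=F'$ if $|F'|\le4M_{k+1}$, and $F_{k+1}=\pv F'$ otherwise. Let $\xi_{k+1}=\B\tilde\xi_k$ if this is congruent to $\omega'-d\Psi$ and has modulus at most $M_{k+1}$. Otherwise let $\xi_{k+1}=\pv(\omega'-d\Psi)$. This gives (a).

By \eqref{eq:h}, we may apply (c) to $\pm100(\ln b)\ip{h_p}{\curl\xi_k}$. We may also apply it to $\pm\B\xi_k(e)$. This yields
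\[
\Pr\big(|\ip{h_p}{\curl\xi_k}|>\tfrac12\big)\le2b^{-50+C\tau^2},\qquad
\Pr\big(|\B\xi_k(e)|>\tfrac12M_{k+1}\big)\le3e^{-M_{k+1}/2}.
\]
Two distant charges near a given square of four blocks occur with probability at most $Cb^4b^{-40}$. So, except with probability $Cb^{-36}$, that square is clean and its four coarse edges have $|\B\xi_k|\le M_{k+1}/2$. In that case $|\B\kappa|\le Cb^{-0.05}$. Hence $\xi_{k+1}=\B\tilde\xi_k$ and $F_{k+1}=\curl\xi_{k+1}$ there. Since $Cb^{-36}\le b_{k+1}^{-20}$, we get (b).

The remainder $\eta=\xi_{k+1}-\B\xi_k$ is odd and local. It satisfies $|\eta|\le2b^{1.05}$ and $\Pr(\eta(e)\ne0)\le Cb^{-18}$. Put $\lambda=b^{-0.05}$, and let $|f|_\infty\le b_{k+1}^{-3/4}\le b^{-1.125}$. Each term of $\ip f\eta/\lambda$ has modulus at most $2b^{-0.025}$. Split the terms into $C$ independent families, and use $\E e^Z\le e^{\E Z^2}$ for centered $|Z|\le1$. This gives $\E e^{\ip f\eta/\lambda}\le e^{|f|_2^2/b}$.

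We have $|\B^Tf|_2\le|f|_2$ and $|\B^Tf|_\infty\le|f|_\infty/b$. H\"older's inequality with exponents $1/(1-\lambda)$ and $1/\lambda$ therefore gives the bound in (c) with
\[
\tau_{k+1}^2=\frac{\tau_k^2}{1-b_k^{-0.05}}+\frac1{b_k}.
\]
For small $\tau$, $\prod_k(1-b_k^{-0.05})^{-1}\le2$ and $\sum_k1/b_k\le2\tau^2$. So $\tau_{k+1}^2\le6\tau^2$.

\paragraph{Step 2: a chain of squares.} Follow the segment from $x$ to $x'$ by dyadic squares of level-$0$ cells, $Q_0=\{x\},\dots,Q_N=\{x'\}$. Each step moves to an adjacent square of equal size, to a parent, or to a child. Keep the side length within a factor $4$ of $\max(1,\delta/10^4)$, where $\delta$ is the distance to $\{x,x'\}$. There are boundedly many squares of each size, so $N\le C\ln(2+|x-x'|)$.

For a square $Q$, let $k(Q)$ be the last stage whose cells are no larger than $Q$. On a given lattice, let $f_Q$ be the flow from the corner $o(Q)$ to the uniform distribution on $Q$, defined like $f_{o(A)}$. Put $\Phi(Q)=\Phi_k(o(Q))-\ip{f_Q}{\xi_k}$ with $k=k(Q)$. Then $\Phi(Q_0)=\Phi(Q_N)=0$.

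For the $i$th step, work on the lattice of stage $k=\min(k(Q_{i-1}),k(Q_i))$. Straight paths give a flow $\varphi_i$ inside $Q_{i-1}\cup Q_i$ from the uniform distribution on the first square to that on the second, with $|\varphi_i|_2\le2$. Define
\[
H_i=H_{F_k}(f_{Q_{i-1}}+\varphi_i-f_{Q_i}),\qquad\vartheta_i=H_i-\Phi(Q_i)+\Phi(Q_{i-1}).
\]
Then $G=\exp(i\sum_lH_l)=\exp(i\sum_l\vartheta_l)$ is an $(x,x')$-estimator.

Both squares have side at most $b_k$ on this lattice. Except with probability $Cb_k^{-18}$, their union is clean and $q_k=0$ within distance $b_k$ of it. Then $\kappa=0$ on it, and $\vartheta_i\equiv\ip{\varphi_i}{\xi_k}$. This includes the case where one square is a full block, since then $\Phi(Q)=\Psi(Q)$. Property (c) bounds the variance of $\ip{\varphi_i}{\xi_k}$ by $C\tau^2$. Hence $\E|e^{i\vartheta_l}-1|^2\le C\tau^2$ for every $l$.

\paragraph{Step 3: the product.} The angle $\vartheta_l$ is odd and is determined by the data within $50$ side lengths of $Q_l$. Two such regions can meet only if their squares are boundedly many steps apart. Split the chain into consecutive groups of bounded size so that nonadjacent groups use disjoint data. Write $1+Z_l$ for the product of $e^{i\vartheta}$ over the $l$th group, and let $\rho^2=\max_l\E|Z_l|^2\le C\tau^2$.

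By oddness, $|\E Z_l|\le\rho^2/2$. By Cauchy--Schwarz over even and odd indices, a product of $t$ consecutive $Z_l$ has mean of modulus at most $\rho^t$. Put $E_n=\E\prod_{l\le n}(1+Z_l)$ and $E_0=E_{-1}=1$. Expand the product and sort the terms by the run of factors ending at $n$:
\[
E_n=E_{n-1}+\sum_{t=1}^n\E[Z_{n-t+1}\cdots Z_n]\,E_{n-t-1}.
\]
If $|E_{l-1}|\le2|E_l|$ for all $l<n$, then
\[
|E_n/E_{n-1}-1|\le\rho^2+\sum_{t\ge2}(2\rho)^t\le9\rho^2\le\tfrac12.
\]
By induction this holds for all $n$. Hence $|\E G|\ge(1-9\rho^2)^N\ge(2+|x-x'|)^{-C\tau^2}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\paragraph{Part (i): $J=\infty$ implies rigidity.} Let $\psi$ be a smooth even probability density supported in $|k|<\delta<1$, and put $\phi(x)=\int e^{ik\cdot x}\psi(k)\,dk$. The Fourier transform of $x\mapsto\operatorname{Var}\phi(x+Y)$ is supported in $|k|<2$. By Poisson summation and Plancherel,
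\[
\operatorname{Var}\sum_{y\in\Pi}\phi(y)=(2\pi)^2\int\psi(k)^2\big(1-|\E e^{ik\cdot Y}|^2\big)\,dk\le C\int\psi(k)^2|k|^2V(1/|k|)\,dk.
\]
Since $J=\infty$, the function $1/(|k|^2V(1/|k|))$ is not integrable at zero. Let $\psi$ be a smooth approximation to its normalized restriction to $\delta'<|k|<\delta$. For small $\delta'$, the variance is at most $\delta$.

Also $|\phi(x)-1|\le\delta|x|$. So the number of points in a ball $B$ is the limit in probability, as $\delta\to0$, of
\[
\E\sum_{y\in\Pi}\phi(y)-\sum_{y\in\Pi\setminus B}\phi(y).
\]
This proves rigidity. The statistic $\sum_y\phi(y)$, centered by its mean under $P$, tends in probability to $0$ under $P$ and to $-1$ under $P_0$. Hence $P_0\perp P$.

\paragraph{Part (ii): $J<\infty$ implies tolerance.} Choose a nonincreasing $g_0$ with $2g_0(|x|)\le g(x)\le C'g_0(|x|)$. Since $J<\infty$, $V$ is unbounded, so $g_0$ is everywhere positive. Put $V_0(r)=\E[|Y|^2;|Y|\le r]$. By Markov's inequality, $V(r)\le V_0(r^{2/\varepsilon})+\E|Y|^\varepsilon$. A change of variable then gives $\int^\infty dr/(rV_0(r))<\infty$.

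Take $b$ from Theorem \ref{thm:lro}. Let $S_i=\sum_{l=0}^ig_0(7b^l)b^{4l}$ and $S_{-1}=0$. By monotonicity of $g_0$, $V_0(7b^{i+1})\le49+C''S_i$. Hence $\sum_i1/S_i<\infty$.

We now choose the base scale $r$. Put $n(t)=\#\{i\ge0:S_i\le t\}$. Since $\int_0^\infty n(t)t^{-2}\,dt=\sum_i1/S_i$, we have $n(t)\ln t/t\to0$ along some sequence $t\to\infty$. For such $t$, write $n=n(t)$ and $\lambda=t/(2n+2)$. Let $i_*$ minimize $S_i-\lambda(i+1)$ over $-1\le i\le n$. Then $S_{i_*}\le t/2$, and
\[
S_i-S_{i_*}\ge\lambda(i-i_*)\quad(i_*<i\le n),\qquad S_i-S_{i_*}\ge S_i/2\quad(i>n).
\]
With $r=b^{i_*+1}$ we have $K_j=S_{i_*+1+j}-S_{i_*}$. Therefore
\[
\sum_j\frac1{K_j}\le\frac{1+\ln(n+1)}\lambda+2\sum_{i>n}\frac1{S_i},
\]
which tends to zero along the sequence. Fix $r$ so that this sum is at most $\Delta_0$.

Reserve the sites of $r\Z^2$, and let $\Lambda_j$ be the reserved sites in one level-$j$ cell. Theorem \ref{thm:lro} and Lemma \ref{lem:wires} give $\loo(\Lambda_j)\le\ln(2/\alpha_0)$ for all $j$. By Lemma \ref{lem:loo}, $P_0$ and $P$ are not mutually singular, and $\loo$ is bounded over all finite sets. Theorem \ref{thm:PS} completes the proof. \qed

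\subsection{Proof of Theorem \ref{thm:gauss}}
For large $\sigma$, take $g_0(|x|)=g(x)/2$ and $r=\lceil\sigma\rceil$, and reserve $u$ and $v$. Then $\alpha_0\ge c$ and $a_0\ge c\sigma^2$. The lower bound follows from Theorem \ref{thm:kt} and Lemma \ref{lem:wires}.

For the upper bound, choose $\sigma_0$ so that $\sum_{z\in\Z^2\setminus\{0\}}e^{|z|-|z|^2/(8\sigma_0^2)}\le1/2$. Take a maximal coupling of $P_u$ and $P_v$, and extend it to the labeled configurations. When the unlabeled configurations agree, start at $z_0=v$. Let $z_{i+1}$ be the label, in the second configuration, of the point labeled $z_i$ in the first. This path never repeats a site. It either ends at $u$ or continues forever.

A given initial segment $z_0,\dots,z_n$ requires two Gaussian vectors to coincide. Its probability is at most their affinity,
\[
\prod_{i<n}e^{-|z_{i+1}-z_i|^2/(8\sigma^2)}.
\]
Summing over segments, infinite paths have probability zero. Paths ending at $u$ have total probability at most $e^{-|u-v|}\sum_{n\ge1}2^{-n}$. Hence $\int\min(dP_u,dP_v)\le e^{-|u-v|}$. Cauchy--Schwarz gives $\aff(P_u,P_v)^2\le2e^{-|u-v|}$. The bounds on $\loo$ follow by averaging over $u,v\in\Lambda$. \qed

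\begin{thebibliography}{99}\small
\bibitem{AMMSS} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. \emph{Math. Stat. Learn.} 1, 2018.
\bibitem{Ari} E. Arikan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{Bal} T. Balaban. Averaging operations for lattice gauge theories. \emph{Comm. Math. Phys.} 98, 1985.
\bibitem{DWXY} J. Ding, Y. Wu, J. Xu, D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383.
\bibitem{DL} Y. Djellouli, P. Y. Gaudreau Lamarre. On the rigidity of projected perturbed lattices. arXiv:2511.10610.
\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. Lieb, B. Simon. Phase transitions and reflection positivity I. \emph{Comm. Math. Phys.} 62, 1978.
\bibitem{FS} J. Fr\"ohlich, T. Spencer. The Kosterlitz--Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. \emph{Comm. Math. Phys.} 81, 1981.
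\bibitem{Gac} P. G\'acs. Reliable computation with cellular automata. \emph{J. Comput. System Sci.} 32, 1986.
\bibitem{GS} C. Garban, T. Spencer. Continuous symmetry breaking along the Nishimori line. \emph{J. Math. Phys.} 63, 2022.
\bibitem{GP} S. Ghosh, Y. Peres. Rigidity and tolerance in point processes: Gaussian zeroes and Ginibre eigenvalues. arXiv:1211.2381.
\bibitem{HMRD} M. Haghifam, S. Moran, D. M. Roy, G. K. Dziugaite. Understanding generalization via leave-one-out conditional mutual information. \emph{ISIT}, 2022.
\bibitem{Hei} L. Heinrich. A method for the derivation of limit theorems for sums of $m$-dependent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 60, 1982.
\bibitem{HS} A. E. Holroyd, T. Soo. Insertion and deletion tolerance of point processes. \emph{Electron. J. Probab.} 18, 2013. Numbering as in arXiv:1007.3538.
\bibitem{LR} R. Lachi\`eze-Rey. Hyperuniform random measures, transport and rigidity. arXiv:2510.18392.
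\bibitem{Les} L. A. Lessa, R. Ma, J.-H. Zhang, Z. Bi, M. Cheng, C. Wang. Strong-to-weak spontaneous symmetry breaking in mixed quantum states. \emph{PRX Quantum} 6, 2025.
\bibitem{PS} Y. Peres, A. Sly. Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.
\bibitem{RAGDS} M. R. Rammal, A. Achille, A. Golatkar, S. Diggavi, S. Soatto. On leave-one-out conditional mutual information for generalization. arXiv:2207.00581.
\bibitem{Sib} R. Sibson. Information radius. \emph{Z. Wahrsch. Verw. Gebiete} 14, 1969.
\bibitem{SZ} T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\bibitem{Uhl} A. Uhlmann. The ``transition probability'' in the state space of a $*$-algebra. \emph{Rep. Math. Phys.} 9, 1976.
\end{thebibliography}
\end{document}
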